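\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\title[Monotonicity of the jumps at every temperature]{Monotonicity of the jumps in the one dimensional denoising problem at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In one dimensional total variation denoising, neighboring values of the minimizer that have merged stay merged when the weight of the fidelity term is lowered. We prove that this is the zero temperature case of a property of the whole posterior distribution, valid at every temperature and for general convex fidelity terms. The most likely jumps have merging thresholds, and the posterior samples can be coupled so that all their jumps shrink together. For real gray levels the coupling needs a correction, whose optimal constant we find. For quantized gray levels on an interval it is exact, with arbitrary data.
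\end{abstract}

\maketitle

\section{Introduction}

A noisy image does not determine the clean one. A reconstruction method has to weigh agreement with the data against regularity, and its user needs to know how the edges of the result react when the weight is changed. In the model of Rudin, Osher and Fatemi \cite{ROF}, with an $L^p$ fidelity term, the reconstruction of a datum $f$ on $\Omega=(a,b)$ minimizes
\[
|Du|(\Omega)+\lambda\|u-f\|^p_{L^p(\Omega)}\,,\qquad \lambda>0\,.
\]
If $f$ takes the values $f_1,\dots,f_k$ on consecutive intervals of lengths $L_1,\dots,L_k$, with $f_i\neq f_{i+1}$, this amounts to minimizing over $\R^k$ the function
\begin{equation}\label{eq:G}
G_\lambda(v):=\sum_{i=1}^{k-1}|D_iv|+\lambda\sum_{i=1}^kL_i|v_i-f_i|^p\,,\qquad D_iv:=v_{i+1}-v_i\,.
\end{equation}
For $p>1$, Cristoferi \cite[Theorem 5.3]{Cri} proved that the minimizer $u^\lambda$ has \emph{merging thresholds}: there are $\lambda_i\in(0,\infty)$ such that
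\begin{equation}\label{eq:cri}
D_iu^\lambda=0\quad\text{if and only if}\quad\lambda\leq\lambda_i\,.
\end{equation}

For the quadratic fidelity term, the absence of splitting goes back to \cite{BWSW,FHHT}; see \cite{BCNO} for general data and \cite{Bach} for submodular penalties. Lu \cite[Theorem 1]{Lu} extended it to arbitrary convex functions of the single values $v_i$, and min-max formulas for the minimizers are now known in that generality \cite{CG}. The property fails if the terms $|D_iv|$ carry general weights \cite{BFR}. All these results concern minimizers.\\

In this paper we extend \eqref{eq:cri} from the minimizer of $G_\lambda$ to its Gibbs measures
\begin{equation}\label{eq:pi}
\pi_{\lambda,T}(\mathrm{d}v)\propto\exp\Bigl(-\frac{G_\lambda(v)}{\lambda T}\Bigr)\dd v\,,\qquad T>0\,.
\end{equation}
This is the posterior distribution of Bayesian total variation denoising (see \cite{LS,LM}). The temperature $T$ is the noise level, and $\lambda T$ is the scale of the prior on the jumps. The minimizer is the mode of $\pi_{\lambda,T}$ and its limit as $T\to0$. We prove three results, for all $p\geq1$ and for more general convex fidelity terms.

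\begin{itemize}
\item[(1)] \emph{Thresholds exist at every temperature} (Theorem \ref{thm:thr}). Let $s_i^{\lambda,T}$ be the mode of the marginal law of $D_iv$. For every $T\geq0$ there is $\lambda_i(T)\in(0,\infty)$ such that
\[
s_i^{\lambda,T}=0\quad\text{if and only if}\quad\lambda\leq\lambda_i(T)\,.
\]
Beyond the threshold, $s_i^{\lambda,T}$ has constant sign and nondecreasing modulus. The case $T=0$, $p>1$ gives \eqref{eq:cri}.

\item[(2)] \emph{All the jumps of a sample are monotone at once} (Theorem \ref{thm:path}). One can draw $U^\lambda$ from $\pi_{\lambda,T}$, jointly for all $\lambda>0$, so that almost surely all the functions
\begin{equation}\label{eq:path}
\lambda\mapsto(D_iU^\lambda)^++\tfrac12\lambda T\xi_i^\lambda\,,\qquad
\lambda\mapsto(D_iU^\lambda)^-+\tfrac12\lambda T\xi_i^\lambda
\end{equation}
are nondecreasing. Here, for each $\lambda$, the $\xi^\lambda_i$ are standard exponential variables, independent of each other and of $U^\lambda$. The correction vanishes as $T\to0$, and the constant $\frac12$ cannot be lowered (Proposition \ref{prop:sharp}).

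\item[(3)] \emph{For quantized gray levels on $\Omega$ no correction is needed} (Theorem \ref{thm:cont}). If $u$ takes values in $h\Z$ and can jump anywhere in $\Omega$, the samples can be drawn so that almost surely
\[
(DU^\lambda)^\pm\leq(DU^\mu)^\pm\quad\text{as measures, for all }\lambda<\mu\,.
\]
The datum can be any function in $L^p(\Omega)$ and, for $p=2$, it can contain white noise.
\end{itemize}

The new content of these statements is the case $T>0$, for which we know of no earlier result of this kind. The arguments used for minimizers rest on optimality conditions, which a sample does not satisfy. The usual correlation inequalities do not apply either: the FKG inequality orders the gray values and not the jumps, and Griffiths' inequalities require an external field of constant sign.

Our argument has three steps. We first work with integer values, and show that forcing one jump to grow by one unit changes at most one other jump, by one unit. This follows from Efron's monotonicity theorem \cite{Efr}; couplings with a single discrepancy appear, in other settings, in \cite{PP,ChG}. Next, a variant of the induction of Feder and Mihail \cite{FM} turns this information on single jumps into a stochastic ordering of the vector of all jumps, provided their signs are prescribed. Finally we remove the restriction on the signs, by writing every jump as a step up followed by a step down. The overshoot of the step up is the correction in \eqref{eq:path}. On a continuous domain the two kinds of steps occur at different points, and there is no overshoot.

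The range $p\geq1$ is optimal, since \eqref{eq:cri} fails for every $p\in(0,1)$ (Proposition \ref{prop:psmall}).\\

Section 2 fixes the notation and collects the classical tools. Section 3 proves the ordering for integer valued chains. Section 4 contains examples with at most four pieces, which show what cannot be improved. Results (1) and (2) are proved in Section 5, and result (3) in Section 6.

\section{Preliminaries}

Let $k\geq2$, and let $\phi_1,\dots,\phi_k:\R\to[0,\infty)$ be convex functions tending to $+\infty$ at $\pm\infty$. They grow at least linearly. From now on
\[
V(v):=\sum_i|D_iv|\,,\qquad\Phi(v):=\sum_i\phi_i(v_i)\,,\qquad G_\lambda:=V+\lambda\Phi\,,
\]
and $\pi_{\lambda,T}$ is the probability measure \eqref{eq:pi}. The \emph{$L^p$ case} is $\phi_i(y)=L_i|y-f_i|^p$ with $L_i>0$ and $p\geq1$.

\begin{definition}
The \emph{free energy} of the $i$-th jump is
\[
W_i^{\lambda,T}(s):=
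\begin{cases}
\displaystyle-T\log\int_{\{D_iv=s\}}e^{-G_\lambda(v)/(\lambda T)}\prod_{j\neq i+1}\mathrm{d}v_j&\text{if }T>0\,,\\[3mm]
\min\{G_\lambda(v)/\lambda\,:\,D_iv=s\}&\text{if }T=0\,.
\end{cases}
\]
The \emph{most likely jump} $s_i^{\lambda,T}$ is the minimizer of $W_i^{\lambda,T}$. If there are several, we take the one closest to $0$.
\end{definition}

For $T>0$, the function $\exp(-W_i^{\lambda,T}/T)$ is proportional to the density of $D_iv$ under $\pi_{\lambda,T}$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{Pre}. Hence $W_i^{\lambda,T}$ is finite and convex, and tends to $+\infty$ at $\pm\infty$. The same is clear for $T=0$, so $s_i^{\lambda,T}$ is well defined. If $G_\lambda$ has a unique minimizer $u^\lambda$, then $s_i^{\lambda,0}=D_iu^\lambda$.

\begin{definition}
A sequence $\alpha:\Z\to[0,\infty)$ is \emph{log-concave} if its support is an interval of $\Z$ and $\alpha(y)^2\geq\alpha(y-1)\alpha(y+1)$ for all $y$.
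\end{definition}

Such a sequence satisfies
\begin{equation}\label{eq:lc}
\alpha(y)\alpha(z+1)\leq\alpha(y+1)\alpha(z)\qquad\text{for }y\leq z\,.
\end{equation}
Reflections, products and convolutions of finitely supported log-concave sequences are log-concave (for convolutions see \cite{Hog}). The next lemma is the discrete, two variable case of Efron's theorem \cite{Efr}.

\begin{lemma}\label{lem:efron}
Let $\alpha,\beta$ be log-concave with finite support. Let $\kappa_s$ be the probability on $\Z$ with $\kappa_s(y)\propto\alpha(y)\beta(y-s)$, when this product is not identically zero. If $\kappa_s$ and $\kappa_{s+1}$ are both defined, they have a coupling $(y,y')$ with $y'-y\in\{0,1\}$.
\end{lemma}

\begin{proof}
For $y<z$, inequality \eqref{eq:lc} for $\beta$ and for $\alpha$ gives
\[
\kappa_{s+1}(y)\kappa_s(z)\leq\kappa_s(y)\kappa_{s+1}(z)\,,\qquad
\kappa_s(y)\kappa_{s+1}(z+1)\leq\kappa_{s+1}(y+1)\kappa_s(z)\,.
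\]
Summing over $y\leq r<z$, we find that the distribution functions satisfy $K_{s+1}(r)\leq K_s(r)\leq K_{s+1}(r+1)$. So the quantile coupling has the required property.
\end{proof}

\begin{definition}
Let $E$ be a Polish space with a closed partial order. For probability measures on $E$ we write $\nu\preceq\nu'$ if they have a coupling $(Z,Z')$ with $Z\leq Z'$.
\end{definition}

By Strassen's theorem (see \cite{KKO}), this holds if and only if $\int F\dd\nu\leq\int F\dd\nu'$ for all bounded, measurable, nondecreasing $F$. The relation passes to weak limits, because the couplings are tight and the order is closed. We also use the following form of a result of Kamae and Krengel \cite{KK}.

\begin{lemma}\label{lem:kk}
Assume that the order intervals $\{z:x\leq z\leq y\}$ of $E$ are compact. Let $(\nu_\lambda)_{\lambda>0}$ be weakly continuous, with $\nu_\lambda\preceq\nu_\mu$ for $\lambda<\mu$. Then there are random variables $Z^\lambda$ with laws $\nu_\lambda$ such that $\lambda\mapsto Z^\lambda$ is almost surely nondecreasing.
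\end{lemma}

\begin{proof}
By gluing, we get an ordered coupling for any finite set of rational parameters. Complete it with independent variables for the other rationals. The resulting laws have fixed marginals, so they are tight. A limit point, as the finite set grows, is an ordered coupling for all rational parameters. For irrational $\lambda$, take rationals $q_n\searrow\lambda$. The sequence $Z^{q_n}$ is monotone and lies in an order interval, so it has exactly one cluster point $Z^\lambda$ and converges to it. The law of $Z^\lambda$ is $\nu_\lambda$ by weak continuity, and the order is preserved in the limit.
\end{proof}

\begin{remark}\label{rem:lift}
In our applications $\nu_\lambda$ is the law of the jumps of an image, and weak continuity follows from dominated convergence. The image is determined by its jumps and its leftmost value. We sample that value by applying its conditional quantile function, given $Z^\lambda$, to one further independent uniform variable. In this way the coupling of the jumps becomes a coupling of the images.
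\end{remark}

\section{The general structure of log-concave chains}

All the measures we consider are limits of measures of the following type.

\begin{definition}
A \emph{log-concave chain} is a random vector $v\in\Z^n$ with law
\begin{equation}\label{eq:chain}
\PP(v)\propto\prod_{j=1}^n\alpha_j(v_j)\prod_{j=1}^{n-1}\beta_j(D_jv)\,,
\end{equation}
where the sequences $\alpha_j,\beta_j$ are log-concave. It is \emph{finite} if they all have finite support.
\end{definition}

We begin with the response of such a chain to a change in one jump.

\begin{lemma}\label{lem:one}
Consider a finite log-concave chain and an index $i<n$. The values taken by $D_iv$ form an interval of $\Z$. If $s$ and $s+1$ belong to it, the conditional laws given $D_iv=s$ and given $D_iv=s+1$ have a coupling $(v,v')$ with
\[
\sum_{j\neq i}|D_jv'-D_jv|\leq1\,.
\]
\end{lemma}

\begin{proof}
Set $A_1:=\alpha_1$, $B_n:=\alpha_n$ and
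\[
A_{j+1}(y):=\alpha_{j+1}(y)\sum_xA_j(x)\beta_j(y-x)\,,\quad
B_j(x):=\alpha_j(x)\sum_y\beta_j(y-x)B_{j+1}(y)\,.
\]
These sequences are log-concave, and
\begin{equation}\label{eq:pair}
\PP(D_iv=s,\ v_{i+1}=y)\propto\beta_i(s)B_{i+1}(y)A_i(y-s)\,.
\end{equation}
Summing over $y$ shows that the law of $D_iv$ is log-concave, which proves the first claim.

By \eqref{eq:pair} and Lemma \ref{lem:efron}, we can couple the $(i+1)$-th coordinates so that $v'_{i+1}-v_{i+1}\in\{0,1\}$. Since $D_iv'=D_iv+1$, the pair $(v_i'-v_i,\,v'_{i+1}-v_{i+1})$ is then $(0,1)$ or $(-1,0)$.

Given the coordinates $i$ and $i+1$, the others are generated by two independent Markov chains running outwards. Their transition probabilities do not depend on $s$:
\begin{align*}
\PP(v_{j+1}=y\mid v_j=x)&\propto B_{j+1}(y)\,\beta_j(y-x)&&(j\geq i+1)\,,\\
\PP(v_{j-1}=y\mid v_j=x)&\propto A_{j-1}(y)\,\beta_{j-1}(x-y)&&(j\leq i)\,.
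\end{align*}
Both have the form $\kappa_x$ of Lemma \ref{lem:efron}. When the two copies agree at a site, we give them the same value at the next site. When they differ by $\sigma\in\{-1,1\}$, the lemma lets us make the next difference $\sigma$ or $0$. As a result,
\[
v'-v=\chi_{\{i+1,\dots,r\}}\quad\text{or}\quad v'-v=-\chi_{\{l,\dots,i\}}
\]
for some random $r\geq i+1$ or $l\leq i$. In either case at most one jump other than the $i$-th changes, and it changes by one unit.
\end{proof}

\begin{corollary}\label{cor:reg}
For a finite log-concave chain, the following hold on the interval of values of $D_iv$.
\begin{itemize}
\item[(i)] $\E[V(v)\mid D_iv=s]$ is nonincreasing for $s\leq0$ and nondecreasing for $s\geq0$.
\item[(ii)] For any signs $\e_j\in\{-1,1\}$, $\E[\sum_j\e_jD_jv\mid D_iv=s]$ is a nondecreasing function of $\e_is$.
\end{itemize}
\end{corollary}

\begin{proof}
Move $s$ by one unit in the direction that increases the $i$-th term of the sum by $1$. By Lemma \ref{lem:one}, the expected sum of the other terms decreases by at most $1$.
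\end{proof}

The next lemma passes from one variable to all of them. The idea of conditioning on a well chosen coordinate is due to Feder and Mihail \cite{FM} (see also \cite{KN}). Their induction uses a coordinate that is positively correlated with the test function. We do not need to know in advance that one exists.

\begin{lemma}\label{lem:cov}
Let $Y$ be a random vector in $\{0,1\}^N$ and let $S:=\sum_lY_l$. Assume that
\[
\Cov(Y_l,S\mid\mathcal E)\geq0
\]
for every $l$ and every event $\mathcal E$ of positive probability obtained by prescribing the values of some (possibly none) of the coordinates. Then $\Cov(F(Y),S)\geq0$ for every nondecreasing $F$.
\end{lemma}

\begin{proof}
We use induction on the number $m$ of coordinates that are not almost surely constant. The case $m=0$ is trivial. Let $m\geq1$, and write $F=F(Y)$ and $C:=\Cov(F,S)$. Since $C=\sum_l\Cov(F,Y_l)$, there is a nonconstant $Y_l$ with $\Cov(F,Y_l)\geq C/m$. Set
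\[
\gamma:=\E[S\mid Y_l=1]-\E[S\mid Y_l=0]\,.
\]
The assumption gives $\gamma\geq0$, and clearly $\gamma\leq m$.

The two conditional laws given $Y_l$ satisfy the assumption and have fewer nonconstant coordinates. Hence $\Cov(F,S\mid Y_l)\geq0$. Since $\E[S\mid Y_l]-\gamma Y_l$ is constant,
\[
C=\E\bigl[\Cov(F,S\mid Y_l)\bigr]+\gamma\Cov(F,Y_l)\geq\frac{\gamma}{m}\,C\,.
\]
If $\gamma<m$, this gives $C\geq0$. If $\gamma=m$, every nonconstant coordinate equals $Y_l$ almost surely. Then $F$ and $S$ are nondecreasing functions of $Y_l$, and again $C\geq0$.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $\alpha_j,\beta_j$ be log-concave and let $\e_j\in\{-1,1\}$. Set
\[
\eta_j:=\e_jD_jv\,,\qquad S:=\sum_j\eta_j\,,\qquad
\PP_t(v)\propto e^{-tS}\prod_j\alpha_j(v_j)\prod_j\beta_j(D_jv)\,.
\]
Let $\nu_t$ be the law of $\eta\in\Z^{n-1}$ under $\PP_t$. If $t>t'$ and both measures can be normalized, then $\nu_t\preceq\nu_{t'}$ for the coordinatewise order.
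\end{theorem}

\begin{proof}
\emph{Step 1.} Assume that all supports are finite. The factor $e^{-tS}$ can be absorbed in the $\beta_j$, so each $\PP_t$ is a finite log-concave chain. Choose an integer $M$ with $|\eta_j|\leq M$ for all $j$, and let
\[
Y_{j,r}:=\chi_{\{\eta_j\geq r\}}\,,\qquad -M<r\leq M\,.
\]
Then $\eta_j=-M+\sum_rY_{j,r}$. So $S$ is the sum of all the $Y_{j,r}$ up to a constant, and a nondecreasing function of $\eta$ is a nondecreasing function of $Y$.

Prescribing some of the $Y_{j,r}$ multiplies each $\beta_j$ by the characteristic function of an interval. The conditional law is therefore again a finite log-concave chain. For this chain, Corollary \ref{cor:reg}(ii) shows that $\E[S\mid\eta_j]$ is a nondecreasing function of $\eta_j$. So is $Y_{j,r}$, and hence
\[
\Cov(Y_{j,r},S)=\Cov\bigl(Y_{j,r},\E[S\mid\eta_j]\bigr)\geq0\,.
\]
Thus Lemma \ref{lem:cov} applies to $\PP_t$. For every nondecreasing $F$ we obtain
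\[
\frac{\mathrm d}{\mathrm dt}\,\E_tF(\eta)=-\Cov_t(F(\eta),S)\leq0\,,
\]
and Strassen's theorem gives the claim.

\emph{Step 2.} In general, condition on $\max_j|v_j|\leq M$, apply Step 1 and let $M\to\infty$.
\end{proof}

\section{Explicit computations in simple cases}

With two pieces the threshold can be computed, and it depends on the temperature.

\begin{proposition}
Let $k=2$, $p=1$, $L_1=L_2=1$ and $g:=f_2-f_1>0$. For every $T\geq0$,
\[
s_1^{\lambda,T}=0\quad\text{if }\lambda\leq1+\frac Tg\,,\qquad
s_1^{\lambda,T}=g-\frac{T}{\lambda-1}\quad\text{if }\lambda>1+\frac Tg\,.
\]
\end{proposition}

\begin{proof}
Since $\int_\R e^{-(|y|+|y+r|)/T}\dd y=(T+|r|)e^{-|r|/T}$, we have
\[
W_1^{\lambda,T}(s)=\frac{|s|}{\lambda}+|s-g|-T\log(T+|s-g|)\,,
\]
without the last term if $T=0$. The minimizers lie in $[0,g]$. In $(0,g)$ the derivative is $\frac1\lambda-\frac{g-s}{T+g-s}$, and the result follows from its sign.
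\end{proof}

Three pieces are enough to show that the correction in \eqref{eq:path} is necessary.

\begin{proposition}\label{prop:sharp}
Fix $p\geq1$, $T>0$, $c\geq0$ and $0<\lambda<\mu$. Let $\nu_\lambda$ be the law of $(D_1v)^++c\lambda T\xi$, where $v$ has law $\pi_{\lambda,T}$ and $\xi$ is an independent standard exponential variable. If $\nu_\lambda\preceq\nu_\mu$ for every datum with three pieces in the $L^p$ case, then $c\geq\frac12$.
\end{proposition}

\begin{proof}
Take $f=(0,M/2,M)$ with lengths $(L,1/L,L)$, and let $L\to\infty$. After rescaling $v_1$ and $v_3-M$ by $L^{1/p}$, dominated convergence shows that $\pi_{\lambda,T}$ converges weakly to the law of $(0,y,M)$, where $y$ has density
\[
\frac1{M+\lambda T}\exp\Bigl(-\frac{2\operatorname{dist}(y,[0,M])}{\lambda T}\Bigr)\,.
\]
The ordering passes to the limit. Hence $Q_\lambda(r):=\PP(y^++c\lambda T\xi\leq r)$ satisfies $Q_\lambda(r)\geq Q_\mu(r)$.

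For $0\leq r\leq M$ we have $\PP(y^+\leq r)=(r+\lambda T/2)/(M+\lambda T)$. Therefore
\[
\lim_{M\to\infty}MQ_\lambda(r)=\E\Bigl[\Bigl(r-c\lambda T\xi+\frac{\lambda T}2\Bigr)\chi_{\{c\lambda T\xi\leq r\}}\Bigr]
=r+\Bigl(\frac12-c\Bigr)\lambda T+o(1)
\]
as $r\to\infty$. It follows that $(\frac12-c)\lambda\geq(\frac12-c)\mu$, that is, $c\geq\frac12$.
\end{proof}

Convexity of the fidelity term cannot be dropped, even at $T=0$.

\begin{proposition}\label{prop:psmall}
For every $p\in(0,1)$ there is a datum with four pieces such that \eqref{eq:G} has a unique minimizer for $\lambda=2$ and for $\lambda=8$, with $D_3u^{8}=0$ and $D_3u^{2}\neq0$.
\end{proposition}

\begin{proof}
Take $f=(0,2,M,M+1)$, $L_1=L_2=1+\frac18M^{-p}$ and $L_3=L_4=1$, with $M$ large. A minimizer takes only values of $f$. Otherwise we could translate a maximal block of equal entries with a different value, and $G_\lambda$ is strictly concave along small translations of such a block.

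Constants have energy $O(M^p)$, so a minimizer cannot take values both in $\{0,2\}$ and in $\{M,M+1\}$. As $M\to\infty$, the quantity $G_\lambda(v)/\lambda-2M^p$ tends to
\begin{align*}
&V(v)/\lambda+|v_1|^p+|v_2-2|^p&&\text{for }v\in\{0,2\}^4\,,\\
&\tfrac14+V(w)/\lambda+|w_3|+|w_4-1|&&\text{for }v_j=M+w_j\,,\ w\in\{0,1\}^4\,.
\end{align*}
For $\lambda=8$ the least of these numbers is $\frac14$, attained only at $v=(0,2,2,2)$. For $\lambda=2$ it is $\frac34$, attained only at $w=(0,0,0,1)$.
\end{proof}

\section{The behavior of the jumps at every temperature}

We now prove the main results for piecewise constant data. In the next two lemmas and in Theorem \ref{thm:thr} we fix $i$ and $T\geq0$, and write $W^\lambda:=W_i^{\lambda,T}$ and $s^\lambda:=s_i^{\lambda,T}$.

\begin{lemma}\label{lem:mlr}
Let $\lambda<\mu$. If $0\leq s\leq s'$ or $s'\leq s\leq0$, then
\begin{equation}\label{eq:mlr}
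W^\lambda(s')-W^\lambda(s)\geq W^\mu(s')-W^\mu(s)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $T>0$. By continuity we may assume that $s$ and $s'$ are dyadic rationals. Fix $M>|s'|$, and $N$ so large that $s,s'\in2^{-N}\Z$. Define
\[
Z(t,s):=\sum_v e^{-tV(v)-\Phi(v)/T}\,,
\]
where $v$ ranges over the points of $(2^{-N}\Z\cap[-M,M])^k$ with $D_iv=s$. For $t>0$, the weights $e^{-tV-\Phi/T}$ on this grid make $2^Nv$ a finite log-concave chain. By Corollary \ref{cor:reg}(i),
\[
\frac{\mathrm d}{\mathrm dt}\log\frac{Z(t,s)}{Z(t,s')}=\E_t[V\mid D_iv=s']-\E_t[V\mid D_iv=s]\geq0\,.
\]
We compare $t=1/(\lambda T)$ with $t=1/(\mu T)$. As $N\to\infty$, the Riemann sums $2^{-N(k-1)}Z$ converge to the corresponding integrals. Letting then $M\to\infty$ gives \eqref{eq:mlr}.

The function $G_\lambda/\lambda$ is continuous and grows at least linearly. So $W_i^{\lambda,T}(s)\to W_i^{\lambda,0}(s)$ as $T\to0$ by Laplace's principle, and \eqref{eq:mlr} holds for $T=0$ as well.
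\end{proof}

For $T>0$ the lemma says that the ratio between the densities of $D_iv$ under $\pi_{\lambda,T}$ and under $\pi_{\mu,T}$ is unimodal, with its maximum at $0$. We next look at the extreme values of $\lambda$.

\begin{lemma}\label{lem:ends}
The following properties hold.
\begin{itemize}
\item[(i)] For every $s$, the function $\lambda\mapsto W^\lambda(s)$ is continuous.
\item[(ii)] $s^\lambda=0$ for all small $\lambda$.
\item[(iii)] In the $L^p$ case with $f_i\neq f_{i+1}$, we have $s^\lambda\neq0$ for all large $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) $W^\lambda(s)$ is a finite concave function of $1/\lambda\in(0,\infty)$. This follows from H\"older's inequality if $T>0$, and for $T=0$ it is a minimum of affine functions.

(ii) Let $T=0$. Choose a minimizer $c$ of $\sum_j\phi_j$, and $g_j\in\partial\phi_j(c)$ with $\sum_jg_j=0$. Then
\[
\Phi(v)-\Phi(c,\dots,c)\geq\sum_jg_j(v_j-v_1)\geq-V(v)\sum_j|g_j|\,.
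\]
So $(c,\dots,c)$ minimizes $G_\lambda$ when $\lambda\sum_j|g_j|\leq1$.

Let $T>0$. On $\{D_iv=s\}$ use the coordinates $v_1$ and $d=(D_jv)_{j\neq i}$, and set $H_s(d):=\int_\R e^{-\Phi(v)/T}\dd v_1$. This function is positive, continuous and bounded by $\int_\R e^{-\phi_1/T}$. Substituting $d=\lambda Tz$, we get, up to a constant independent of $s$,
\[
W^\lambda(s)=\frac{|s|}\lambda+R_\lambda(s)\,,\qquad
R_\lambda(s):=-T\log\int_{\R^{k-2}}H_s(\lambda Tz)\,e^{-\sum_j|z_j|}\dd z\,,
\]
with no integration if $k=2$. The function $R_\lambda$ is convex by Pr\'ekopa's theorem, and has a finite pointwise limit as $\lambda\to0$. Hence $|R_\lambda(\pm1)-R_\lambda(0)|\leq K$ for some $K$ and all small $\lambda$. Convexity gives $R_\lambda(s)-R_\lambda(0)\geq-K|s|$ for all $s$. Thus $0$ minimizes $W^\lambda$ if also $\lambda K\leq1$.

(iii) As $\lambda\to\infty$, $W^\lambda(s)$ decreases to the quantity $W^\infty(s)$ obtained by replacing $G_\lambda/\lambda$ with $\Phi$. Let $g:=f_{i+1}-f_i$. It suffices to show that $W^\infty(g)<W^\infty(0)$. This is clear for $T=0$. For $T>0$, set $\alpha(y):=e^{-L_i|y|^p/T}$ and $\beta(y):=e^{-L_{i+1}|y|^p/T}$. Then $e^{-W^\infty(g)/T}-e^{-W^\infty(0)/T}$ is a positive multiple of
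\[
\int_\R\alpha(y)\bigl(\beta(y)-\beta(y-g)\bigr)\dd y
=\frac12\int_\R\bigl(\alpha(y)-\alpha(y-g)\bigr)\bigl(\beta(y)-\beta(y-g)\bigr)\dd y\,,
\]
where we used the substitution $y\mapsto g-y$. Both factors on the right have the sign of $|y-g|-|y|$, so the integral is positive.
\end{proof}

\begin{theorem}\label{thm:thr}
For every $T\geq0$ and every $i=1,\dots,k-1$ there is $\lambda_i(T)\in(0,\infty]$ such that $s_i^{\lambda,T}=0$ if and only if $\lambda\leq\lambda_i(T)$. If $\lambda<\mu$, then $s_i^{\lambda,T}$ lies in the closed interval with endpoints $0$ and $s_i^{\mu,T}$. In the $L^p$ case, with $p\geq1$ and $f_i\neq f_{i+1}$, the threshold $\lambda_i(T)$ is finite.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\lambda<\mu$ and assume $s^\mu\geq0$, the other case being symmetric. If $s'>s^\mu$, Lemma \ref{lem:mlr} gives
\[
W^\lambda(s')-W^\lambda(s^\mu)\geq W^\mu(s')-W^\mu(s^\mu)\geq0\,.
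\]
The convex function $W^\mu$ is nonincreasing on $(-\infty,s^\mu]$. So for $s'<0$ the lemma gives
\[
W^\lambda(s')-W^\lambda(0)\geq W^\mu(s')-W^\mu(0)\geq0\,.
\]
In neither case can $s'$ be the minimizer of $W^\lambda$ closest to $0$. Hence $s^\lambda\in[0,s^\mu]$.

\emph{Step 2.} Consider the set
\[
\{\lambda>0:s^\lambda=0\}=\{\lambda>0:W^\lambda(s)\geq W^\lambda(0)\text{ for all }s\}\,.
\]
By Step 1 it is an initial interval of $(0,\infty)$. By Lemma \ref{lem:ends} it is relatively closed and nonempty, and it is bounded in the $L^p$ case with $f_i\neq f_{i+1}$. We take $\lambda_i(T)$ to be its supremum.
\end{proof}

\begin{remark}
For $T=0$ and $p>1$ we recover \eqref{eq:cri}. For $T=0$ and $p=1$, the theorem says that some minimizer has $u_i=u_{i+1}$ if and only if $\lambda\leq\lambda_i(0)$.
\end{remark}

Theorem \ref{thm:thr} concerns one jump at a time. We now turn to the joint law of all of them.

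\begin{theorem}\label{thm:path}
Let $T>0$. On one probability space there are random vectors $U^\lambda\in\R^k$ and $\xi^\lambda\in[0,\infty)^{k-1}$, for $\lambda>0$, with the following properties.
\begin{itemize}
\item[(i)] For each $\lambda$, the vector $U^\lambda$ has law $\pi_{\lambda,T}$, each $\xi_i^\lambda$ is exponential with mean $1$, and $U^\lambda,\xi_1^\lambda,\dots,\xi^\lambda_{k-1}$ are independent.
\item[(ii)] Almost surely, for every $i$ and for both signs, the function
\[
\lambda\mapsto(D_iU^\lambda)^\pm+\tfrac12\lambda T\xi_i^\lambda
\]
is nondecreasing on $(0,\infty)$.
\end{itemize}
The statement is false with any smaller nonnegative constant in place of $\frac12$, already for $k=3$ in the $L^p$ case, for each $p\geq1$ and $T>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a chain with prescribed signs.} We insert a new value $w_i$ between $v_i$ and $v_{i+1}$. For $z=(v_1,w_1,v_2,\dots,w_{k-1},v_k)\in\R^{2k-1}$ set $\eta_j:=(-1)^{j+1}D_jz$, that is,
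\[
\eta_{2i-1}=w_i-v_i\,,\qquad\eta_{2i}=w_i-v_{i+1}\,.
\]
Let $\rho_\lambda$ be the probability measure with density proportional to
\begin{equation}\label{eq:rho}
\exp\Bigl(-\frac1{\lambda T}\sum_j\eta_j\Bigr)\,e^{-\Phi(v)/T}\prod_j\chi_{\{\eta_j\geq0\}}\,.
\end{equation}
In terms of the overshoots $m_i:=w_i-\max\{v_i,v_{i+1}\}$ we have
\begin{equation}\label{eq:eta}
\eta_{2i-1}=(D_iv)^++m_i\,,\qquad\eta_{2i}=(D_iv)^-+m_i\,.
\end{equation}
The map $z\mapsto(v,m)$ preserves Lebesgue measure, and it turns \eqref{eq:rho} into
\[
e^{-G_\lambda(v)/(\lambda T)}\prod_ie^{-2m_i/(\lambda T)}\chi_{\{m_i\geq0\}}\,.
\]
So, under $\rho_\lambda$, the vector $v$ has law $\pi_{\lambda,T}$, and the $m_i$ are exponential with mean $\lambda T/2$, independent of each other and of $v$.

\emph{Step 2: the ordering.} Restrict \eqref{eq:rho} to the grid $(2^{-N}\Z\cap[-M,M])^{2k-1}$. Then $2^Nz$ has a law $\PP_t$ as in Theorem \ref{thm:chain}, with $\e_j=(-1)^{j+1}$, with $t=2^{-N}/(\lambda T)$, and with log-concave sequences $\alpha_j,\beta_j$ that do not depend on $\lambda$. Hence the law of $\eta$ is nondecreasing in $\lambda$ for the order $\preceq$.

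The function \eqref{eq:rho} is Riemann integrable on cubes. So these discrete measures converge weakly to $\rho_\lambda$ when first $N\to\infty$ and then $M\to\infty$. Therefore the law of $\eta$ under $\rho_\lambda$ is nondecreasing in $\lambda$.

\emph{Step 3: the coupling.} By Lemma \ref{lem:kk} in $\R^{2k-2}$ and Remark \ref{rem:lift}, there are random vectors $z^\lambda$ with laws $\rho_\lambda$ such that $\lambda\mapsto\eta^\lambda$ is almost surely nondecreasing. Set $U^\lambda:=v^\lambda$ and $\xi_i^\lambda:=2m_i^\lambda/(\lambda T)$. Then (i) follows from Step 1, and (ii) from \eqref{eq:eta}. The last assertion is Proposition \ref{prop:sharp}.
\end{proof}

\begin{remark}
By (ii), almost surely, for all $i$ and all $\lambda<\mu$, the jump $D_iU^\lambda$ lies within distance $\frac12\mu T\xi_i^\mu$ of the interval with endpoints $0$ and $D_iU^\mu$. The law of this error does not depend on $k$, on the datum or on the fidelity term.
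\end{remark}

For black and white images, the samples themselves have merging thresholds. In the language of statistical mechanics, the set of domain walls of an Ising chain in an arbitrary external field is stochastically decreasing in the coupling constant.

\begin{proposition}\label{prop:bin}
Let $T>0$. There are random vectors $U^\lambda\in\{0,1\}^k$, with laws proportional to $e^{-G_\lambda/(\lambda T)}$, and random variables $\Lambda_i\in(0,\infty]$ such that, almost surely, $D_iU^\lambda=0$ for all $\lambda<\Lambda_i$ and $D_iU^\lambda\neq0$ for all $\lambda>\Lambda_i$.
\end{proposition}

\begin{proof}
We check the assumption of Lemma \ref{lem:cov} for $Y_j:=|D_jv|$, whose sum is $V(v)$. Condition on $Y_j=y_j$ for $j\in I$. Set $w_l:=v_l$ if $\sum_{j\in I,\,j<l}y_j$ is even, and $w_l:=1-v_l$ otherwise. Then $D_jw=0$ for $j\in I$, and $|D_jw|=Y_j$ for $j\notin I$. In particular $V(v)-V(w)$ is constant.

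Every sequence with support $\{0,1\}$ is log-concave, so $w$ is a finite log-concave chain. By Corollary \ref{cor:reg}(i), the expectation of $V(w)$ given $D_jw=\pm1$ is at least its expectation given $D_jw=0$. So the conditional covariance of $Y_j$ and $V(v)$ is nonnegative.

Differentiating with respect to $1/(\lambda T)$ as in Theorem \ref{thm:chain}, we see that the law of $Y$ is nondecreasing in $\lambda$. Apply Lemma \ref{lem:kk} and Remark \ref{rem:lift}, and let $\Lambda_i:=\sup\{\lambda:Y_i^\lambda=0\}$. This is almost surely positive because $\PP(Y_i^\lambda=0)\to1$ as $\lambda\to0$.
\end{proof}

We do not know whether Proposition \ref{prop:bin} holds for more than two gray levels on a fixed grid. On a continuous domain a stronger statement holds, as we show next.

\section{Quantized images with arbitrary data}

When the grid is refined, the real valued total variation prior has no limit that preserves edges \cite{LS}. With gray levels in $h\Z$, for some $h>0$, there is a natural model on $\Omega$ itself, in which the positions of the unit jumps are distributed according to Lebesgue measure.

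Let $\mathcal N$ be the set of finite sums of unit Dirac masses on $[a,b]$, with the weak topology and the usual order of measures. It is a Polish space, the order is closed, and the order intervals are finite. A triple $(c,X^+,X^-)\in h\Z\times\mathcal N^2$ defines the step function
\[
u(x):=c+h\,(X^+-X^-)([a,x])\,.
\]
The reference measure $\mathfrak m$ is the product of the counting measure on $h\Z$ and the laws of two Poisson processes on $\Omega$, with any fixed constant intensity. For $\mathfrak m$-almost every triple the atoms are simple, distinct and in $\Omega$. Then $(Du)^\pm=hX^\pm$ and $|Du|(\Omega)=hN$, where $N$ is the total number of atoms.

We describe the fidelity term by its primitive $\Psi:[a,b]\times\R\to\R$. If $u=y_j$ on $(x_{j-1},x_j)$, where $a=x_0<\dots<x_n=b$, we set
\[
\mathcal F(u):=\sum_{j=1}^n\bigl(\Psi(x_j,y_j)-\Psi(x_{j-1},y_j)\bigr)\,.
\]
We assume that:
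\begin{itemize}
\item[(H1)] $\Psi(\cdot,y)$ is continuous for all $y$, and $\Psi(x',\cdot)-\Psi(x,\cdot)$ is convex for all $x<x'$;
\item[(H2)] there are $\delta,C>0$ such that $\mathcal F(u)\geq\delta|u(a^+)|-C\bigl(1+|Du|(\Omega)\bigr)$ for all step functions $u$.
\end{itemize}
Poisson variables have all exponential moments. So (H2) allows us to define the probability measures
\[
\Pi_{\lambda,T}(\mathrm du)\propto\exp\Bigl(-\frac{|Du|(\Omega)+\lambda\mathcal F(u)}{\lambda T}\Bigr)\,\mathfrak m(\mathrm du)\,.
\]

\begin{theorem}\label{thm:cont}
Assume \textup{(H1)} and \textup{(H2)}, and let $T,h>0$. On one probability space there are random functions $U^\lambda$, with laws $\Pi_{\lambda,T}$, such that almost surely
\[
(DU^\lambda)^+\leq(DU^\mu)^+\quad\text{and}\quad(DU^\lambda)^-\leq(DU^\mu)^-\qquad\text{for all }0<\lambda<\mu\,.
\]
In particular, almost surely every open interval $I\subset\Omega$ has a threshold $\Lambda_I\in(0,\infty]$ such that $U^\lambda$ is constant on $I$ for $\lambda<\Lambda_I$, and is not for $\lambda>\Lambda_I$.
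\end{theorem}

\begin{proof}
\emph{Step 1: separating the two kinds of jumps.} For $n\geq3$ let $x_j:=a+j(b-a)/n$. Move each atom of $X^+$ to the nearest of the points $x_1,\dots,x_{n-1}$ with odd index, and each atom of $X^-$ to the nearest one with even index. Call the resulting measures $X_n^\pm$, and let $u_n$ be the function defined by $(c,X_n^+,X_n^-)$. Then $u_n(a^+)=c$ and $|Du_n|(\Omega)=hN$.

Write $u_n=hv_j$ on $(x_{j-1},x_j)$. The number of atoms moved to $x_j$ is $\eta_j=(-1)^{j+1}D_jv$, and $\sum_j\eta_j=N$. For the reference processes the $\eta_j$ are independent Poisson variables, and Poisson laws are log-concave. Consider the probability measure
\begin{equation}\label{eq:Pin}
\Pi^n_\lambda\propto\exp\Bigl(-\frac{hN}{\lambda T}-\frac{\mathcal F(u_n)}T\Bigr)\,\mathfrak m\,.
\end{equation}
Under it, $v$ has a law $\PP_t$ as in Theorem \ref{thm:chain}. Here $t=h/(\lambda T)$, the $\beta_j$ are Poisson laws or their reflections, and
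\[
\alpha_j(y)=\exp\Bigl(-\frac{\Psi(x_j,hy)-\Psi(x_{j-1},hy)}T\Bigr)\,,
\]
which is log-concave by (H1). The pair $(X_n^+,X_n^-)$ is a nondecreasing function of $\eta$. Hence its law under $\Pi^n_\lambda$ is nondecreasing in $\lambda$.

\emph{Step 2: passing to the limit.} Fix a triple whose atoms are simple, distinct and in $\Omega$. For large $n$, the function $u_n$ takes the same values as $u$ in the same order, and its jump points converge to those of $u$. So $X_n^\pm\to X^\pm$ and, by (H1), $\mathcal F(u_n)\to\mathcal F(u)$. By (H2), the exponential in \eqref{eq:Pin} is bounded by the $\mathfrak m$-integrable function
\[
\exp\Bigl(\frac{C(1+hN)-\delta|c|}{T}\Bigr)\,.
\]
By dominated convergence, the law of $(X_n^+,X_n^-)$ under $\Pi_\lambda^n$ converges weakly to the law of $(X^+,X^-)$ under $\Pi_{\lambda,T}$. The latter is therefore nondecreasing in $\lambda$.

\emph{Step 3: the coupling.} Lemma \ref{lem:kk} in $\mathcal N^2$ and Remark \ref{rem:lift} give functions $U^\lambda$ whose measures $X^{\pm,\lambda}$ are nondecreasing in $\lambda$. Almost surely the atoms are simple, distinct and in $\Omega$ for all integer $\lambda$, and so for all $\lambda$ by monotonicity. Thus $(DU^\lambda)^\pm=hX^{\pm,\lambda}$ for all $\lambda$, which proves the first claim.

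Finally, let $\Lambda_I:=\sup\{\lambda:|DU^\lambda|(I)=0\}$. By dominated convergence, $\Pi_{\lambda,T}(N=0)\to1$ as $\lambda\to0$. Hence $\Lambda_I\geq\Lambda_\Omega>0$ almost surely.
\end{proof}

Thus, as $\lambda$ decreases, jumps of the sample disappear, but no jump is ever created, moved or reversed.

\medskip
\textbf{Examples.} We check the assumptions in two cases. Both use the bound $|u|\geq|u(a^+)|-|Du|(\Omega)$.

Let $p\geq1$ and $f\in L^p(\Omega)$, and set $\Psi(x,y):=\int_a^x|y-f|^p$. Then $\mathcal F(u)=\|u-f\|_{L^p(\Omega)}^p$. Assumption (H1) is clear, and (H2) follows from $|u-f|^p\geq|u|-|f|-1$.

Now let the datum be the distributional derivative of a continuous function $\Theta$ on $[a,b]$. This covers an integrable signal observed in Gaussian white noise. With $\Psi(x,y):=xy^2-2y\,\Theta(x)$ we get
\[
\mathcal F(u)=\int_\Omega u^2\dd x-2\int_\Omega u\dd\Theta\,,
\]
and $\Pi_{\lambda,T}$ is the posterior for white noise of variance $T/2$. Again (H1) is clear. Summation by parts gives
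\[
\Bigl|\int_\Omega u\dd\Theta\Bigr|\leq2\|\Theta\|_\infty\bigl(|u(a^+)|+|Du|(\Omega)\bigr)\,,
\]
and (H2) follows from $u^2\geq2K|u|-K^2$ with $K$ large.

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach, \emph{Shaping level sets with submodular functions}, Adv. Neural Inf. Process. Syst., 24 (2011); arXiv:1012.1501.

\bibitem{BFR} J.~Bento, R.~Furmaniak and S.~Ray, \emph{On the complexity of the weighted fused lasso}, arXiv:1801.04987 (2018).

\bibitem{BCNO} A.~Briani, A.~Chambolle, M.~Novaga and G.~Orlandi, \emph{On the gradient flow of a one-homogeneous functional}, Confluentes Math., 3 (2011), pp.~617--635.

\bibitem{BWSW} T.~Brox, M.~Welk, G.~Steidl and J.~Weickert, \emph{Equivalence results for TV diffusion and TV regularisation}, in Scale-Space 2003, Lecture Notes in Comput. Sci. 2695, Springer, 2003, pp.~86--100.

\bibitem{CG} S.~Chatterjee and D.~Ghoshal, \emph{Pointwise minmax representations for total variation denoising on graphs}, arXiv:2611.25287 (2026).

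\bibitem{ChG} Z.~Chen and Y.~Gu, \emph{Fast sampling of $b$-matchings and $b$-edge covers}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

\bibitem{Cri} R.~Cristoferi, \emph{Exact solutions for the denoising problem of piecewise constant images in dimension one}, arXiv:1612.05508 (2016). Revised version in J. Appl. Anal., doi:10.1515/jaa-2020-2031. We follow the numbering of the preprint.

\bibitem{Efr} B.~Efron, \emph{Increasing properties of P\'olya frequency functions}, Ann. Math. Statist., 36 (1965), pp.~272--279.

\bibitem{FM} T.~Feder and M.~Mihail, \emph{Balanced matroids}, in Proc. 24th ACM Symposium on Theory of Computing, 1992, pp.~26--38.

\bibitem{FHHT} J.~Friedman, T.~Hastie, H.~H\"ofling and R.~Tibshirani, \emph{Pathwise coordinate optimization}, Ann. Appl. Stat., 1 (2007), pp.~302--332.

\bibitem{Hog} S.~G.~Hoggar, \emph{Chromatic polynomials and logarithmic concavity}, J. Combin. Theory Ser. B, 16 (1974), pp.~248--254.

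\bibitem{KN} J.~Kahn and M.~Neiman, \emph{Negative correlation and log-concavity}, Random Structures Algorithms, 37 (2010), pp.~367--388.

\bibitem{KK} T.~Kamae and U.~Krengel, \emph{Stochastic partial ordering}, Ann. Probab., 6 (1978), pp.~1044--1049.

\bibitem{KKO} T.~Kamae, U.~Krengel and G.~L.~O'Brien, \emph{Stochastic inequalities on partially ordered spaces}, Ann. Probab., 5 (1977), pp.~899--912.

\bibitem{LS} M.~Lassas and S.~Siltanen, \emph{Can one use total variation prior for edge-preserving Bayesian inversion?}, Inverse Problems, 20 (2004), pp.~1537--1563.

\bibitem{LM} C.~Louchet and L.~Moisan, \emph{Posterior expectation of the total variation model: properties and experiments}, SIAM J. Imaging Sci., 6 (2013), pp.~2640--2684.

\bibitem{Lu} C.~Lu, \emph{Structure and algorithm for path of solutions to a class of fused lasso problems}, arXiv:2005.06100 (2020).

\bibitem{PP} R.~Pemantle and Y.~Peres, \emph{Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures}, Combin. Probab. Comput., 23 (2014), pp.~140--160.

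\bibitem{Pre} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged), 34 (1973), pp.~335--343.

\bibitem{ROF} L.~Rudin, S.~Osher and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.

\end{thebibliography}

\end{document}
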